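\documentclass[11pt,reqno]{amsart}
\usepackage{times,amssymb,amsthm,amsmath,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\W}{{\mathscr W}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\ee}{{\mathbb E}}
\newcommand{\bM}{{\boldsymbol M}}
\newcommand{\bZ}{{\boldsymbol Z}}
\newcommand{\bV}{{\boldsymbol V}}
\newcommand{\bH}{{\boldsymbol H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\BSC}{BSC}

\begin{document}

\title{Codes on classical and quantum wiretap channels: Sharp thresholds}
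\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tillich and Z\'emor showed that the error probability of a linear code of distance $d$ on the binary symmetric channel rises from near $0$ to near $1$ in a noise window of width $O(1/\sqrt d)$. We prove the counterpart of their theorem for secrecy, and we extend both statements to quantum receivers. Channel outputs are finite-dimensional, and the noise level is the probability, kept away from $0$ and $1$, of replacing an input symbol with a uniformly random one. For every linear code of dual distance $d^\perp$ and every symmetric eavesdropper, classical or quantum, the trace distance between the outputs induced by the code and by a uniform input drops from near $1$ to near $0$ in a window of width $O(1/\sqrt{d^\perp})$. At any fixed distance past the window it is $e^{-\Omega(d^\perp)}$. The analogous statement, with $d$ in place of $d^\perp$, holds for the maximal error probability of every code, linear or not, on every memoryless classical or classical-quantum channel with distinct output states. The constants do not depend on the code length. It follows that resolvability with divergence $o(d^\perp)$, where $d^\perp\to\infty$, gives strong secrecy against a slightly noisier eavesdropper. We also deduce that regular LDPC codes of row weight $a\log n$, with $a$ large, are strongly secure on BMS wiretap channels, which answers a question of Pathegama and Barg.
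\end{abstract}

\maketitle

\section{Introduction}

\subsection{The wiretap channel}
A sender conveys a message $\bM$ to a receiver in $n$ uses of a memoryless channel. An eavesdropper watches the same inputs through a second channel and obtains $\bZ$ \cite{Wyner}. Either observation may be a quantum state \cite{Devetak}. Secrecy is called \emph{weak} if the leakage $I(\bM;\bZ)$ is $o(n)$ and \emph{strong} if it tends to zero. An intermediate requirement is that $(\bM,\bZ)$ approach an independent pair in variational, or trace, distance \cite{BL}.

In Wyner's coset scheme one fixes linear codes $\C_E\subset\C_B$, identifies the messages with the cosets in $\C_B/\C_E$, and sends a random word of the coset. The scheme is reliable if $\C_B$ can be decoded on the receiver's channel. It is secure if the eavesdropper's channel \emph{smooths} $\C_E$, meaning that a random codeword and a uniformly random vector induce almost the same output. This property is a form of channel resolvability \cite{HV,BL,PBsmooth}.

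\subsection{Secrecy, reliability, and threshold phenomena}
Pathegama and Barg \cite{PB} proved that Gallager's regular LDPC codes with logarithmic row weight leak $O(\log^2n)$ bits on binary memoryless symmetric (BMS) wiretap channels. They asked whether these codes are strongly secure. They also remarked that general theorems stop at leakage $O(\sqrt n)$, and that further progress has to come from the structure of particular codes. Their bound suggests a question about all linear codes. Can a code remain \emph{partly} smoothed over a whole range of noise levels, or does a moderate bound on the divergence already mean that the divergence is about to vanish?

For reliability, the corresponding question has a well-known answer. Following Z\'emor \cite{Zemor}, Tillich and Z\'emor \cite{TZ} showed that the block error probability of a binary linear code of distance $d$ on the binary symmetric channel (BSC) or the erasure channel has a transition of width $O(1/\sqrt d)$, with Gaussian tails. Similar results hold for the Gaussian channel \cite{TZgauss} and the $q$-ary symmetric channel \cite{PSW}. These proofs apply an isoperimetric inequality to a decoding region and depend on its geometry. Smoothing has no decoding region, and neither does a quantum measurement. We are not aware of a theorem of this type for general symmetric eavesdroppers, for general discrete memoryless channels, or for channels with mixed quantum outputs.

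The closest work on the secrecy side concerns Markov chains. For additive noise, the syndrome of the noise performs a random walk on an abelian group, and a sharp threshold for smoothing is a cutoff for that walk. The varentropy method of Salez \cite{Salez} and of Pedrotti and Salez \cite{PS} gives bounds on the window in this special case. For quantum channels there are blowing-up lemmas, see \cite{BT} and its references. They operate at the scale of the block length, whereas $d$ may be arbitrarily small compared with $n$.

\subsection{Our results}
Let $\W$ be a channel with $q$ inputs and a finite classical or finite-dimensional quantum output. Let $\W_t$ be the channel that replaces its input with a uniformly random symbol with probability $1-e^{-t}$ and then applies $\W$. Write $\Delta(\C,\W)$ for the trace distance between the outputs induced by the code $\C$ and by a uniform input, and $P_e(\C,\W)$ for the least maximal error probability of a decoder. For classical channels and $0<\delta\le1$ we prove
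\begin{align}
 \big(1-\Delta(\C,\W)\big)\,\Delta(\C,\W_\delta)&\le 24\,e^{-c\delta^2d^\perp/q},\label{eq:intro1}\\
 P_e(\C,\W)\,\big(1-P_e(\C,\W_\delta)\big)&\le 32\,e^{-c\delta^2gd/q^2}.\label{eq:intro2}
\end{align}
Here $c>0$ is an absolute constant and $1-g$ is the largest Bhattacharyya coefficient of two distinct inputs. In \eqref{eq:intro1} the code is linear and the channel is symmetric (Theorem~\ref{thm:secrecy}). In \eqref{eq:intro2} both are arbitrary (Theorem~\ref{thm:decoding}).

Most of the work goes into the quantum case of these two theorems. For a fixed channel with invertible output states, the exponent $\delta^2d$ is replaced with a constant multiple of
\[
 \max\Big\{\delta\sqrt d,\ \ \delta^3d,\ \ \frac{\delta^2d}{\log(2+n/d)}\Big\},
\]
and similarly for $d^\perp$. The first term gives a window of width $O(1/\sqrt d)$, which is the best possible order. The second gives decay $e^{-\Omega(d)}$ at a fixed distance from the window. The third recovers the Gaussian tails when $d$ is proportional to $n$. For $d=o(n)$ we do not obtain Gaussian tails in the quantum case.

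We draw three consequences for the wiretap channel. For every linear coset scheme on a symmetric channel, secrecy in trace distance implies strong secrecy against a slightly noisier eavesdropper (Theorem~\ref{thm:leakage}).The bound involves neither the code length nor the message length. Next, if $d^\perp\to\infty$, a smoothing bound of $o(d^\perp)$ in divergence turns into leakage $e^{-\Omega(d^\perp)}$ (Theorem~\ref{thm:weakstrong}). Finally, the $O(\log^2n)$ bound of \cite{PB} turns into strong secrecy of the same ensemble with a larger constant in the row weight (Theorem~\ref{thm:ldpc}). Our theorems show that a threshold is sharp. They do not locate it.

The proofs use several known ideas. The classical case rests on reverse hypercontractivity \cite{MOS}, applied to tests as in the converse bounds of Liu, van Handel, and Verd\'u \cite{LvHV}. We exchange their loss, which is proportional to $n$, for a change of the channel. Quantum reverse hypercontractivity in weighted norms is studied in \cite{BDR}. We do not rely on it, because the direct quantum analog of the estimate that we need is false (Remark~\ref{rem:false}). We prove three substitutes instead. One of them is based on a noncommutative form of the relation between variance and entropy production in \cite{Salez,PS}. Lemma~\ref{lem:contract} is a variant of the small-bias argument of \cite{DS,FS}, and Lemma~\ref{lem:srm} uses the square-root measurement, as in \cite{BK}.

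\section{Preliminaries}

Logarithms are natural. A \emph{channel} $\W$ assigns a density matrix $\rho_u$ on a finite-dimensional space to each symbol $u$ of an alphabet of size $q\ge2$. It is \emph{classical} if all the $\rho_u$ are diagonal. Put $\tau=\frac1q\sum_u\rho_u$ and restrict the space to the support of $\tau$. The channel $\W_t$ has the outputs
\[
 \rho_{u,t}=\Lambda_t(\rho_u),\qquad\text{where}\quad \Lambda_t(\omega)=e^{-t}\omega+(1-e^{-t})\tr(\omega)\,\tau .
\]
Note that $(\W_t)_h=\W_{t+h}$ and $\rho_{u,t}\le q\tau$. We also write $\Lambda_t$ for the $n$-fold tensor power of this map, and $\Lambda_t^*$ for its adjoint. For a word $x$ of length $n$ let $\rho_{x,t}=\bigotimes_i\rho_{x_i,t}$. For a code $\C$ let $\rho_{\C,t}$ be the average of $\rho_{x,t}$ over $x\in\C$. We omit the index $t=0$, and we put $\sigma=\tau^{\otimes n}$. A \emph{test} is a matrix $T$ with $0\le T\le1$.

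The channel is \emph{symmetric} if its alphabet is $\ff_q$ and $\rho_u=U_u\rho_0U_u^\dagger$ for a unitary representation $U$ of the additive group. BMS channels with finite output are examples. The operators $U_x=\bigotimes_iU_{x_i}$ commute with $\sigma$, and conjugation by them commutes with $\Lambda_t$.

Two parameters of a channel enter our bounds:
\[
 g(\W)=1-\max_{u\ne v}\tr\sqrt{\rho_u}\sqrt{\rho_v},\qquad K(\W)=1+\log\frac1\mu,
\]
where $\mu$ is the least eigenvalue of the states $\rho_u$. We have $g(\W)>0$ exactly when these states are distinct. The outputs of $\W_{t+h}$ are mixtures of those of $\W_t$, so $K(\W_t)$ does not increase with $t$. For fixed $\W$ and $0<t\le1$ it is $O(\log(2/t))$, and it is bounded if the $\rho_u$ are invertible. The exponent in our results is
\begin{equation}\label{eq:Psi}
 \Psi_K(\delta,\lambda)=
 \begin{cases}
  \delta^2\lambda&\text{if the channel is classical,}\\[3pt]
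  \displaystyle\max\Big\{\delta\sqrt{\frac\lambda K},\ \frac{\delta^3\lambda}{qK},\ \frac{\delta^2\lambda}{\log(2+n/\lambda)}\Big\}&\text{otherwise.}
 \end{cases}
\end{equation}
Dividing $\delta$ or $\lambda$ by an absolute constant changes $\Psi_K$ by at most a constant factor. The letters $c,c_0,c_1$ denote positive absolute constants.

\subsection{Divergences}
We write $\|\cdot\|_p$ for the Schatten norms and $D(\cdot\|\cdot)$ for the relative entropy. For $\gamma\ge1$ let
\[
 E_\gamma(\rho\|\omega)=\tr(\rho-\gamma\omega)_+=\max_{0\le T\le1}\tr(\rho-\gamma\omega)T .
\]
Thus $E_1$ is the trace distance. The quantity $E_\gamma$ does not increase with $\gamma$ or under channels. Frenkel's formula \cite{Frenkel}, in the form given in \cite{HT}, states that
\begin{equation}\label{eq:frenkel}
 D(\rho\|\omega)=\int_1^\infty\Big(\frac{E_\gamma(\rho\|\omega)}\gamma+\frac{E_\gamma(\omega\|\rho)}{\gamma^2}\Big)\,d\gamma .
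\end{equation}
The Bretagnolle--Huber inequality, applied after the optimal test, gives
\begin{equation}\label{eq:BH}
 1-E_1(\rho\|\omega)\ge\tfrac12e^{-D(\rho\|\omega)}.
\end{equation}

\subsection{Codes}
Put $\Delta(\C,\W)=E_1(\rho_\C\|\sigma)$. A \emph{decoder} is a family of tests $(T_x)_{x\in\C}$ with $\sum_xT_x\le1$, and
\[
 P_e(\C,\W)=\min_{(T_x)}\ \max_{x\in\C}\ \tr\rho_x(1-T_x).
\]
For a linear code on a symmetric channel this equals the least average error probability. As $t$ grows, $\Delta(\C,\W_t)$ does not increase and $P_e(\C,\W_t)$ does not decrease.

Consider a coset scheme $\C_E\subset\C_B$ with a uniform message on a symmetric channel. By symmetry, its leakage and its trace-distance leakage are
\[
 L(\C_B,\C_E;\W):=I(\bM;\bZ)=D(\rho_{\C_E}\|\rho_{\C_B}),\qquad
 \eta(\C_B,\C_E;\W):=E_1(\rho_{\C_E}\|\rho_{\C_B}).
\]
We have $L(\C_B,\C_E;\W)\le L(\ff_q^n,\C_E;\W)=D(\rho_{\C_E}\|\sigma)$ and $\eta(\ff_q^n,\C_E;\W)=\Delta(\C_E,\W)$.

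\section{Linear codes on symmetric wiretap channels}

In this section we prove the threshold theorem for smoothing and derive its consequences for the leakage.

\subsection{Plan of the proof}
We add the noise in two equal portions. Suppose that $\rho_\C$ overlaps $\sigma$, however slightly. The first portion converts this overlap into an upper bound $\rho_{\C,h}\le\gamma\sigma$, valid up to a small error in trace. The second portion removes the factor $\gamma$, because all the nontrivial Fourier components of $\rho_\C$ have weight at least $d^\perp$. The second step is the simpler one. We state it in a form that tolerates a few light dual codewords. Let
\[
 \Sigma(h,w)=\sum_{y\in\C^\perp,\ 0<|y|<w}e^{-h|y|}.
\]

\begin{lemma}\label{lem:contract}
Let $\W$ be symmetric and let $\C\subset\ff_q^n$ be linear. For all $h,w>0$ and $\gamma\ge1$,
\[
 \Delta(\C,\W_h)\le E_\gamma(\rho_\C\|\sigma)+\gamma e^{-hw}+2\Sigma(h,w).
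\]
\end{lemma}

\begin{proof}
Let $T$ be the projector onto the positive eigenspaces of $\rho_{\C,h}-\sigma$. It commutes with $U_x$ for $x\in\C$. Let $\chi_y$, $y\in\ff_q^n$, be the additive characters, and put $T_y=q^{-n}\sum_x\overline{\chi_y(x)}\,U_x^\dagger TU_x$. Then $T=\sum_yT_y$, $\|T_y\|_\infty\le1$, and $U_x^\dagger T_yU_x=\chi_y(x)T_y$. Moreover, $T_y=0$ unless $y\in\C^\perp$. Since $\sigma$ commutes with every $U_x$, the $T_y$ are orthogonal for the inner product $\tr\sigma A^\dagger B$.

Let $\bV$ have independent coordinates, each equal to $0$ with probability $e^{-h}$ and uniform otherwise. Define the test
\[
 X=\ee\,U_\bV^\dagger TU_\bV=\sum_ye^{-h|y|}T_y .
\]
Then $\Delta(\C,\W_h)=\tr\rho_\C(X-T_0)$. Write $X-T_0=A+B$, where $A$ collects the terms with $|y|\ge w$. Both parts are Hermitian and $\|B\|_\infty\le\Sigma$, so $A\le1+\Sigma$. By orthogonality, $\tr\sigma A^2\le e^{-2hw}\tr\sigma T^2\le e^{-2hw}$. Therefore
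\[
 \Delta(\C,\W_h)\le\tr(\rho_\C-\gamma\sigma)A_++\gamma\tr\sigma A_++\Sigma
 \le(1+\Sigma)E_\gamma(\rho_\C\|\sigma)+\gamma e^{-hw}+\Sigma .
\]
It remains to note that $E_\gamma\le1$.
\end{proof}

The lemma is useful only if $\log\gamma$ is smaller than $hd^\perp$. The first step therefore cannot afford a loss that grows like a power of $n$.

\subsection{Technical results}
The next proposition is the main tool of the paper. Suppose that a test accepts a noisy codeword with some small probability. The proposition says that its pullback to a less noisy channel is at least $e^{-\ell}$ on nearly all of the corresponding output state. It is proved in the Appendix.

\begin{proposition}\label{prop:main}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\W$ be any channel, and let $0<h\le1$, $\lambda>0$, $\ell=qh\lambda$, and $K\ge K(\W_h)$. For every word $x$ and every test $T$, which is diagonal if $\W$ is classical,
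\begin{equation}\label{eq:main}
 \tr(\rho_{x,h}T)\cdot\tr\big(\rho_x(1+e^\ell\Lambda_h^*T)^{-1}\big)\le\epsilon(h,\lambda):=8e^{-c_0\Psi_K(h,\lambda)}.
\end{equation}
\end{proposition}

Since $\ell\ge2h^2\lambda$, we have $\Psi_K(h,\lambda)\le1+\ell$. Hence
\begin{equation}\label{eq:absorb}
 e^{-\ell}\le\epsilon(h,\lambda).
\end{equation}
We can now carry out the first step of the plan. It applies to any coset scheme.

\begin{lemma}\label{lem:tail}
Let $\W$ be symmetric, let $\C_E\subset\C_B$ be linear codes, and put $\eta=\eta(\C_B,\C_E;\W)$. In the notation of Proposition~\ref{prop:main},
\[
 (1-\eta)\,E_{e^{2\ell}}(\rho_{\C_E,h}\|\rho_{\C_B,h})\le2\epsilon(h,\lambda).
\]
\end{lemma}

\begin{proof}
Let $T$ be the projector onto the positive eigenspaces of $\rho_{\C_E,h}-e^{2\ell}\rho_{\C_B,h}$, and let $a=\tr\rho_{\C_E,h}T$. Then $E_{e^{2\ell}}\le a\le1$ and $\tr\rho_{\C_B,h}T\le e^{-2\ell}$. The test $S=1-(1+e^\ell\Lambda_h^*T)^{-1}$ satisfies $S\le e^\ell\Lambda_h^*T$, so $\tr\rho_{\C_B}S\le e^{-\ell}$.

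Both $T$ and $S$ commute with $U_x$ for $x\in\C_E$. Their expectations are therefore the same for every word of $\C_E$, and \eqref{eq:main} gives $a\tr\rho_{\C_E}(1-S)\le\epsilon(h,\lambda)$. Now multiply the inequality
\[
 1-\eta\le\tr\rho_{\C_E}(1-S)+\tr\rho_{\C_B}S
\]
by $a$ and use \eqref{eq:absorb}.
\end{proof}

\begin{theorem}\label{thm:secrecy}
Let $\W$ be a symmetric channel, classical or quantum, and let $\C\subsetneq\ff_q^n$ be a linear code with dual distance $d^\perp$. For $0<\delta\le1$ and $K=K(\W_{\delta/2})$,
\[
 \big(1-\Delta(\C,\W)\big)\,\Delta(\C,\W_\delta)\le24\,e^{-c\,\Psi_K(\delta,\,d^\perp/q)}.
\]
\end{theorem}

\begin{proof}
Let $h=\delta/2$, $w>0$, and $\lambda=w/3q$, so that $\ell=hw/3$. Apply Lemma~\ref{lem:contract} to the channel $\W_h$ with $\gamma=e^{2\ell}$. Then $\gamma e^{-hw}=e^{-\ell}$. Bound $E_\gamma(\rho_{\C,h}\|\sigma)$ by Lemma~\ref{lem:tail} with $\C_B=\ff_q^n$. Together with \eqref{eq:absorb}, this gives
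\begin{equation}\label{eq:general}
 \big(1-\Delta(\C,\W)\big)\big(\Delta(\C,\W_\delta)-2\Sigma(\delta/2,w)\big)\le3\epsilon(\delta/2,w/3q).
\end{equation}
For $w=d^\perp$ the sum $\Sigma$ is empty.
\end{proof}

Fix $\W$, a number $\varepsilon\in(0,1/2)$, and a compact interval $J\subset(0,\infty)$. On $J$ the parameter $K(\W_t)$ is bounded. Applying the theorem to the channels $\W_t$, we see that the \emph{window}
\[
 \{t\in J:\ \varepsilon\le\Delta(\C,\W_t)\le1-\varepsilon\}
\]
has length $O(1/\sqrt{d^\perp})$, uniformly over all linear codes of all lengths. Within $J$, the distance $\Delta$ is $e^{-\Omega(d^\perp)}$ at any fixed distance to the right of the window, and it is $1-e^{-\Omega(d^\perp)}$ at any fixed distance to the left.

\begin{remark}
Theorem~\ref{thm:secrecy} also covers privacy amplification by a fixed matrix $H$ of full row rank. Suppose that a random symbol $X\in\ff_q$, with any distribution, is correlated with a quantum system $E$. The channel $u\mapsto(X+u,E)$ is symmetric. For this channel $\Delta(\ker H,\W)$ is the trace distance between $(HX^n,E^n)$ and an ideal key.
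\end{remark}

The trace-distance leakage $\eta$ differs from $\Delta(\C_E,\W)$ by at most $\Delta(\C_B,\W)$. It thus has the same sharp threshold wherever $\C_B$ is smoothed. In general $\eta$ need not go from $1$ to $0$, since for a one-bit message it never exceeds $1/2$. The next theorem holds for all coset schemes, with no assumption on the distance.

\begin{theorem}\label{thm:leakage}
Let $\W$ be symmetric and let $\C_E\subset\C_B$ be linear codes with $\eta=\eta(\C_B,\C_E;\W)\in(0,1)$. Put $m=\log\frac{16}{\eta(1-\eta)}$. For $0<\delta\le1$,
\[
 L(\C_B,\C_E;\W_\delta)\le\frac{c_1q}\delta\,\eta\times
 \begin{cases}m&\text{if $\W$ is classical,}\\ K(\W_\delta)\,m^2&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:frenkel} to $\rho_{\C_E,\delta}$ and $\rho_{\C_B,\delta}$. Both divergences under the integral are at most $\eta$, so the second term contributes at most $\eta$. In the first term substitute $\gamma=e^{2q\delta\lambda}$ and use Lemma~\ref{lem:tail} with $h=\delta$ and $K=K(\W_\delta)$:
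\[
 L(\C_B,\C_E;\W_\delta)\le\eta+2q\delta\eta\int_0^\infty\min\big\{1,\,e^{m-c_0\Psi_K(\delta,\lambda)}\big\}\,d\lambda .
\]
In the classical case the integral equals $(m+1)/(c_0\delta^2)$. Otherwise, by the first term in \eqref{eq:Psi}, it is at most $K(m^2+2m+2)/(c_0\delta)^2$.
\end{proof}

The usual continuity bound on the leakage is of order $\eta\log|\C_B/\C_E|$. Theorem~\ref{thm:leakage} removes the message length from it. For fixed $\W$ and $\delta$, the leakage on $\W_\delta$ is bounded if $\eta$ stays away from $1$, and it vanishes if $\eta\to0$, however slowly.

\begin{theorem}\label{thm:weakstrong}
Fix a symmetric channel $\W$, classical or quantum, and $0<\delta\le1$. Let $\C_E$ run through linear codes with $d^\perp\to\infty$ and $D(\rho_{\C_E}\|\sigma)=o(d^\perp)$. Then $L(\C_B,\C_E;\W_\delta)\le e^{-\Omega(d^\perp)}$ for all linear codes $\C_B\supset\C_E$.
\end{theorem}

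\begin{proof}
By \eqref{eq:BH}, $1-\Delta(\C_E,\W)\ge e^{-o(d^\perp)}$. Theorem~\ref{thm:secrecy} then gives $\Delta(\C_E,\W_{\delta/2})\le e^{-\Omega(d^\perp)}$. Now apply Theorem~\ref{thm:leakage} to the pair $\C_E\subset\ff_q^n$ and the channel $\W_{\delta/2}$, with the increment $\delta/2$.
\end{proof}

\subsection{Regular LDPC codes}
A matrix $\bH$ from Gallager's ensemble $\mathcal G(n,R,s)$ consists of $(1-R)s$ independent layers. The $n/s$ rows of a layer are the indicators of the blocks of a uniformly random partition of the coordinates into sets of size $s$. We assume that these numbers are integers. We use two results of \cite{PB}.
\begin{itemize}
\item[(a)] On a BSC of capacity less than $R$, the code $\C=\ker\bH$ with $s=a\log n$ satisfies $\ee D(\rho_\C\|\sigma)=O(\log^2n)$. This is \cite[Thm.~3.4]{PB}, whose proof requires only that $a$ exceed a constant depending on $R$ and the channel.
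\item[(b)] The leakage of a coset scheme on a BMS channel is at most $2D(\rho_{\C_E}\|\sigma)$, computed for the BSC of the same capacity \cite[Lemma~4.1]{PB}.
\end{itemize}
Here rates and capacities are in bits, and the BMS channel may have an infinite output alphabet.

\begin{theorem}\label{thm:ldpc}
Let $\W_E$ be a BMS channel of capacity less than $R<1$, and let $A>0$. Let $a$ be a sufficiently large constant, $\bH\sim\mathcal G(n,R,a\log n)$, and $\C_E=\ker\bH$. With probability $1-o(1)$, all linear codes $\C_B\supset\C_E$ satisfy $L(\C_B,\C_E;\W_E)\le n^{-A}$.
\end{theorem}

\begin{proof}
We may assume that $\W_E$ has positive capacity. Choose a BSC $\W$ of capacity less than $R$ and $\delta\in(0,1]$ such that $\W_\delta$ has the capacity of $\W_E$. Put $h=\delta/2$ and $w=\log^4n$. By (a) and Markov's inequality, $D(\rho_{\C_E}\|\sigma)\le\log^3n$ on $\W$ with probability $1-o(1)$. Then \eqref{eq:BH} and \eqref{eq:general} give
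\[
 \Delta:=\Delta(\C_E,\W_\delta)\le2\Sigma(h,w)+e^{-\Omega(\log^4n)}.
\]
Let $H_2$ be the binary entropy in bits. By (b) and the continuity of entropy, the leakage is at most $2(n\Delta+H_2(\Delta))$. It is therefore enough to show that $\Sigma(h,w)\le n^{-A-3}$ with probability $1-o(1)$.

The rows of each layer add up to the all-ones vector $\mathbf 1$. Hence every dual codeword is $y_J$ or $y_J+\mathbf 1$, where $y_J$ is the sum of a set $J$ of rows that contains at most half of each layer. Let $j_*$ be the largest number of rows that $J$ takes from one layer.

First let $j_*s>\sqrt n$, and put $\kappa=nH_2(j_*s/n)\ge\sqrt n$. At most $2^{(1-R)\kappa}$ sets $J$ have the given value of $j_*$. For each of them, one layer contributes a uniform vector of weight $j_*s$, independently of the other layers. So the probability that $y_J$ or $y_J+\mathbf 1$ has weight less than $w$ is at most $2(n+1)^{w+1}2^{-\kappa}$. Consequently, outside an event of probability $2(n+1)^{w+2}2^{-R\sqrt n}=o(1)$, none of these sets contributes to $\Sigma$.

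Now let $j_*s\le\sqrt n$ and $j=|J|$. Then $js=o(n)$, so $y_J+\mathbf 1$ does not contribute. Reveal the $js$ ones of the chosen rows one by one. Each falls on a previously used coordinate with conditional probability at most $js/(n-js)=o(1)$, and otherwise it raises the weight of the sum by $1$. Thus
\[
 \ee\,e^{-h|y_J|}\le\big(e^{-h}+o(1)\big)^{js}\le e^{-hjs/2}.
\]
The expected contribution of these sets is at most $\sum_{j\ge1}(ne^{-hs/2})^j$. This is at most $2n^{-A-4}$ if $ah\ge2A+10$, and Markov's inequality finishes the proof.
\end{proof}

The nested codes of \cite{PB} are thus strongly secure at the same rates as in that paper. For sparse matrices with independent entries, a related extraction result was proved by Bogdanov and Guo \cite{BG}.

\section{Arbitrary codes on memoryless channels}

We turn to the legitimate receiver. From now on the code need not be linear and the channel need not be symmetric. Proposition~\ref{prop:main} supplies tests that accept their own codewords and have a bounded sum. On a classical channel such tests form a list decoder. On a quantum channel they need not be jointly measurable, and the following lemma replaces the selection of a codeword from the list.

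\begin{lemma}\label{lem:srm}
Let $\C$ be a code of minimum distance $d$, let $g=g(\W)$, and let $0<h\le1$. Suppose that tests $(S_x)_{x\in\C}$ satisfy $\sum_xS_x\le\gamma$ and $\tr\rho_{x,h}S_x\ge1-b$ for all $x$. Then
\[
 P_e(\C,\W)\le2b+2\sqrt\gamma\,e^{-hgd/4q}.
\]
\end{lemma}

\begin{proof}
We begin with a contraction estimate. For states $\alpha,\beta$ consider the positive semidefinite quadratic form
\[
 Q_{\alpha,\beta}(O)=\tr\sqrt\alpha\,O\sqrt\beta\,O^\dagger=\|\alpha^{1/4}O\beta^{1/4}\|_2^2 .
\]
It is monotone in $\alpha$ and $\beta$, and it is jointly concave in them by Lieb's theorem \cite{Lieb}. Let $u,v$ be symbols and $r=1-e^{-h}$. On one coordinate, $\Lambda_h^*O=(1-r)O+r\tr(\tau O)1$. Convexity in $O$ and concavity in the states give, respectively,
\begin{align*}
 Q_{\rho_u,\rho_v}(\Lambda_h^*O)&\le(1-r)Q_{\rho_u,\rho_v}(O)+r\,|\tr\tau O|^2\tr\sqrt{\rho_u}\sqrt{\rho_v},\\
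 Q_{\rho_{u,h},\rho_{v,h}}(O)&\ge(1-r)Q_{\rho_u,\rho_v}(O)+rQ_{\tau,\tau}(O).
\end{align*}
By the Cauchy--Schwarz inequality $|\tr\tau O|^2\le Q_{\tau,\tau}(O)$, and by monotonicity $Q_{\rho_{u,h},\rho_{v,h}}\le qQ_{\tau,\tau}$. Hence the first left-hand side is at most the second, with an additional factor $1-rg/q\le e^{-hg/2q}$ if $u\ne v$. Inequalities between positive semidefinite forms are preserved by tensor products. For distinct codewords we obtain
\begin{equation}\label{eq:offdiag}
 Q_{\rho_x,\rho_{x'}}(\Lambda_h^*O)\le e^{-hgd/2q}\,Q_{\rho_{x,h},\rho_{x',h}}(O).
\end{equation}

By the minimax theorem it suffices to bound the least average error for each prior $(p_x)_{x\in\C}$. Let $V$ be an isometry with $\Lambda_h^*O=V^\dagger(O\otimes1)V$, and put
\[
 F_x=V\sqrt{p_x\rho_x},\qquad \tilde F_x=(\sqrt{S_x}\otimes1)F_x .
\]
Since $(1-\sqrt{S_x})^2\le1-S_x$, we have $\sum_x\|F_x-\tilde F_x\|_2^2\le b$. Arrange the $\tilde F_x$ in a block row $\tilde F$. Let $G=\tilde F^\dagger\tilde F$, and let $\tilde F=W\sqrt G$ be the polar decomposition. If $\Pi_x$ is the projector onto the block $x$, then the tests $V^\dagger W\Pi_xW^\dagger V$ form a decoder. With $R_x=(1-W\Pi_xW^\dagger)^{1/2}$, its average error is
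\[
 \sum_x\|R_xF_x\|_2^2\le2b+2\sum_x\|R_x\tilde F_x\|_2^2=2b+2\sum_x\|(1-\Pi_x)\sqrt G\,\Pi_x\|_2^2 .
\]
The last sum is the squared norm of the off-diagonal blocks of $\sqrt G$. Let $G_0$ be the block-diagonal part of $G$. The sum is at most $\|\sqrt G-\sqrt{G_0}\|_2^2$, which is at most $\|G-G_0\|_1$ by the Powers--St{\o}rmer inequality.

Put $O_{xx'}=\sqrt{S_x}\sqrt{S_{x'}}$. The blocks of $G$ are $\sqrt{p_x\rho_x}\,(\Lambda_h^*O_{xx'})\sqrt{p_{x'}\rho_{x'}}$. Thus $G-G_0=B^{1/4}MB^{1/4}$, where $B=\bigoplus_xp_x\rho_x$ and
\[
 \|M\|_2^2=\sum_{x\ne x'}\sqrt{p_xp_{x'}}\,Q_{\rho_x,\rho_{x'}}(\Lambda_h^*O_{xx'}).
\]
Since $\tr B=1$, H\"older's inequality gives $\|G-G_0\|_1\le\|M\|_2$. Next, $Q_{\alpha,\beta}(O)\le\|\sqrt\alpha\,O\|_2\|\sqrt\beta\,O^\dagger\|_2$ and $O_{xx'}^\dagger=O_{x'x}$. By \eqref{eq:offdiag} and the Cauchy--Schwarz inequality,
\[
 e^{hgd/2q}\|M\|_2^2\le\sum_{x,x'}p_x\|\sqrt{\rho_{x,h}}\,O_{xx'}\|_2^2
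 =\sum_xp_x\tr\rho_{x,h}\sqrt{S_x}\Big(\sum_{x'}S_{x'}\Big)\sqrt{S_x}\le\gamma.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:decoding}
Let $\W$ be a classical or quantum channel with $q$ inputs and $g=g(\W)>0$. Let $\C$ be any code of minimum distance $d$. For $0<\delta\le1$ and $K=K(\W_\delta)$,
\[
 P_e(\C,\W)\,\big(1-P_e(\C,\W_\delta)\big)\le32\,e^{-c\,\Psi_K(\delta,\,gd/q^2)}.
\]
\end{theorem}

\begin{proof}
Let $h=\delta/2$ and $\lambda=gd/6q^2$, so that $\ell=hgd/6q$. Take an optimal decoder $(T_x)$ for $\W_\delta$, diagonal if $\W$ is classical, and let $a=1-P_e(\C,\W_\delta)$. The tests $S_x=1-(1+e^\ell\Lambda_h^*T_x)^{-1}$ satisfy
\[
 \sum_xS_x\le e^\ell\Lambda_h^*\Big(\sum_xT_x\Big)\le e^\ell .
\]
Proposition~\ref{prop:main}, applied to the channel $\W_h$, gives $\tr\rho_{x,h}(1-S_x)\le\epsilon(h,\lambda)/a$. By Lemma~\ref{lem:srm}, $P_e(\C,\W)\le2\epsilon(h,\lambda)/a+2e^{-\ell}$. Multiply by $a$ and use \eqref{eq:absorb}.
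\end{proof}

As in the case of secrecy, on a compact interval $J\subset(0,\infty)$ the function $t\mapsto P_e(\C,\W_t)$ has a window of width $O(1/\sqrt d)$. At a fixed distance from the window it is within $e^{-\Omega(d)}$ of $0$ or $1$.

\begin{remark}
Both windows have the best possible order. On $\BSC(p)$ with $p$ bounded away from $0$, the quantities $\Delta$ and $P_e$ are Lipschitz in $p$ with constant $O(\sqrt n)$, because the law of the noise vector is Lipschitz with this constant in variational distance. So a code whose rate stays away from $0$ and $1$, and whose distances $d$ and $d^\perp$ are proportional to $n$, has windows of width $\Omega(1/\sqrt d)$.
\end{remark}

\begin{remark}
Other ways of degrading a channel reduce to ours. Let $\Gamma$ be a channel acting on the output of $\W$, and suppose that $\Gamma_1=e^\delta\big(\Gamma-(1-e^{-\delta})\tr(\cdot)\Gamma(\tau)\big)$ is completely positive. Then $\Gamma=\Gamma_1\Lambda_\delta$. By data processing, the bounds of Theorems~\ref{thm:secrecy} and~\ref{thm:decoding} remain true with $\Gamma\circ\W$ in place of $\W_\delta$ on the left-hand side. Such a $\delta>0$ exists for every stochastic matrix with positive entries and for depolarizing noise of any positive strength.
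\end{remark}

Two questions remain open. One is whether the Gaussian tails in \eqref{eq:intro1} and \eqref{eq:intro2} hold for quantum channels when the distance is $o(n)$. The other is whether the theorems remain true for general channels when the additional noise consists of erasures whose positions are known to the observer.

\section*{Appendix: Proof of Proposition~\ref{prop:main}}

Let $\pi=\pi_1\otimes\dots\otimes\pi_n$ be a product state such that all the eigenvalues of the $\pi_i$ are at least $e^{1-K}$. Let $\cE_i$ act on the $i$th factor as $A\mapsto\tr(\pi_iA)1$, and put
\[
 \Phi_t=\prod_i\big(e^{-t}\,\mathrm{id}+(1-e^{-t})\cE_i\big).
\]
This is a semigroup of unital completely positive maps with generator $\sum_i(\cE_i-\mathrm{id})$, and $\tr\pi\Phi_tA=\tr\pi A$.

We also regard matrices as vectors, with the inner product $\langle v,w\rangle=\tr v^\dagger w$ and with operators acting by left multiplication. Let $\xi=\sqrt\pi$. Let $P_i$ project the $i$th factor onto $\sqrt{\pi_i}$, and put $P_I=\prod_{i\in I}P_i$, $\cE_I=\prod_{i\in I}\cE_i$, and $N=\sum_i(1-P_i)$. For complex $z$ we have
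\begin{equation}\label{eq:zN}
 z^N=\sum_{I\subset[n]}z^{n-|I|}(1-z)^{|I|}P_I .
\end{equation}
One checks on tensor products that $(\cE_IA)\xi=P_IA\xi$ and $P_IAP_I=(\cE_IA)P_I$. Since $\cE_IA$ commutes with $P_I$, it follows for $A\ge0$ that
\begin{equation}\label{eq:gns}
 P_IAP_I\le\cE_IA,\qquad(\Phi_tA)\xi=e^{-tN}A\xi,\qquad e^{-tN}Ae^{-tN}\le\Phi_tA .
\end{equation}
The last inequality follows from the first one, \eqref{eq:zN}, and the convexity of $v\mapsto\langle v,Av\rangle$.

We need two lemmas. The first relies on the following known facts. Let
\[
 \cD_X(Y)=\int_0^\infty(X+u)^{-1}Y(X+u)^{-1}du
\]
be the derivative of the logarithm at $X$, so that $\cD_X(X)=1$. Lieb's triple matrix inequality \cite{Lieb} states that, for positive definite matrices,
\begin{equation}\label{eq:triple}
 \tr\exp(\log A-\log X+\log Y)\le\tr A\,\cD_X(Y).
\end{equation}
By Stahl's theorem \cite{Stahl}, for Hermitian $A$ and $B$ there is a compactly supported positive measure $\nu$ such that $\tr e^{A+zB}=\int e^{zx}d\nu(x)$ for all real $z$.

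\begin{alemma}\label{lem:entropy}
Let $X>0$ and $X_t=\Phi_tX$. Write $\Var_\pi(A)=\tr\pi A^2-(\tr\pi A)^2$. Then
\begin{equation}\label{eq:var}
 \frac d{dt}\tr\pi\log X_t\ge\frac1K\Var_\pi(\log X_t).
\end{equation}
Moreover, for $0<t\le1$ and any states $\omega_1,\omega_2$,
\begin{equation}\label{eq:rhc}
 \tr\omega_2\log X_t\ge\tr\omega_1\log X-\frac8t\big(D(\omega_1\|\pi)+D(\omega_2\|\pi)\big).
\end{equation}
\end{alemma}

\begin{proof}
Let $|p|\le1/2$ and let $\omega$ be the state proportional to $\exp(\log\pi+p\log X)$. Fix $i$ and put
\[
 B_i=\log\cE_iX-\log X,\qquad\psi(z)=\tr\exp(\log\omega+zB_i)=\int e^{zx}d\nu(x).
\]
The matrix $\beta=\exp(\log\omega+pB_i)$ is proportional to $\exp(\log\pi+p\log\cE_iX)$, so it has $\pi_i$ as a tensor factor. Hence $\tr\beta A=\tr\beta\,\cE_iA$ for all $A$. Also, $\cE_i$ commutes with $\cD_{\cE_iX}$. Two applications of \eqref{eq:triple} give
\[
 \psi(1)\le\tr\omega\,\cD_X(\cE_iX),\qquad
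 \psi(p-1)\le\tr\beta\,\cD_{\cE_iX}(X)=\tr\beta=\psi(p).
\]
Adding them and using $\psi(0)=1$, we obtain
\begin{equation}\label{eq:local}
 J_i:=\tr\omega\,\cD_X(\cE_iX-X)\ge\int(e^x-1)\big(1-e^{(p-1)x}\big)\,d\nu(x).
\end{equation}

By the semigroup property it is enough to prove \eqref{eq:var} at $t=0$. Take $p=0$, so that $\omega=\pi$ and the left-hand side of \eqref{eq:var} is $\sum_iJ_i$. The integrand in \eqref{eq:local} is at least $x^2$. Therefore
\[
 J_i\ge\psi''(0)=\int_0^1\tr\pi^{1-u}B_i\pi^uB_i\,du .
\]
On each factor choose a basis of matrices that is orthonormal for $\tr\pi_iA^\dagger B$. In an eigenbasis of $\pi_i$, let it consist of $1$, other diagonal matrices, and multiples of the off-diagonal matrix units. Expand $\log X=\sum_Oc_OO$ in the tensor products $O$ of these matrices, and let $|O|$ be the number of factors of $O$ different from $1$. We have $\pi O\pi^{-1}=e^\theta O$ with $|\theta|\le(K-1)|O|$. So the $O$ are also orthogonal for the inner product $\int_0^1\tr\pi^{1-u}A^\dagger\pi^uB\,du$, and their squared norms in it are
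\[
 \frac{e^\theta-1}\theta\ge\frac1{1+|\theta|}\ge\frac1{K|O|}\qquad(O\ne1).
\]
If the $i$th factor of $O$ is not $1$, then $O$ has the coefficient $-c_O$ in $B_i$. Summing over $i$, we find that $\sum_iJ_i\ge\frac1K\sum_{O\ne1}|c_O|^2$, which is \eqref{eq:var}.

We turn to \eqref{eq:rhc}. For $|p|\le1/2$ and $y=|x|/2$,
\[
 e^{px}-1-px\le4p^2(e^y-1-y)\le4p^2(e^y-1)(1-e^{-y})\le4p^2(e^x-1)\big(1-e^{(p-1)x}\big).
\]
Among the states that have $\pi_i$ as a tensor factor, $\pi_i\otimes\tr_i\omega$ minimizes $D(\omega\|\cdot)$. Consequently,
\[
 D(\omega\|\pi_i\otimes\tr_i\omega)\le D\big(\omega\|\beta/\psi(p)\big)=\log\psi(p)-p\psi'(0)
 \le\int(e^{px}-1-px)\,d\nu\le4p^2J_i .
\]
By strong subadditivity, $D(\omega\|\pi)\le\sum_iD(\omega\|\pi_i\otimes\tr_i\omega)\le4p^2\sum_iJ_i$. Now consider
\[
 \varphi(p,u)=\frac1p\log\tr\exp(\log\pi+p\log X_u),
\]
which extends smoothly to $p=0$. With $X_u$ in the role of $X$, we have $\partial_p\varphi=D(\omega\|\pi)/p^2$ and $\partial_u\varphi=\sum_iJ_i$. Thus $\partial_p\varphi\le4\partial_u\varphi$, and $\varphi(t/8-u/4,u)$ is nondecreasing on $[0,t]$. In particular, $\varphi(-t/8,t)\ge\varphi(t/8,0)$. Finally, the Gibbs variational principle gives
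\[
 \varphi(t/8,0)\ge\tr\omega_1\log X-\tfrac8tD(\omega_1\|\pi),\qquad
 \varphi(-t/8,t)\le\tr\omega_2\log X_t+\tfrac8tD(\omega_2\|\pi).\qedhere
\]
\end{proof}

The second lemma is a matrix form of Bonami's inequality. See \cite{TPK} for closely related estimates.

\begin{alemma}\label{lem:bonami}
If a unit vector $v$ lies in the spectral subspace $\{N\le k\}$, then $D(vv^\dagger\|\pi)\le8Kk$.
\end{alemma}

\begin{proof}
Put $\mathcal Tv=\pi^{-1/4}e^{-2KN}v$. We show by induction on $n$ that $\|\mathcal Tv\|_4\le\|v\|_2$ for all $v$. Write $v=\sqrt{\pi_1}\otimes v_0+\sum_je_j\otimes v_j$, where the $e_j$ complete $\sqrt{\pi_1}$ to an orthonormal basis. There are fewer than $e^{2K}$ of them. Then $\mathcal Tv=A+B$, with
\[
 A=\pi_1^{1/4}\otimes\mathcal Tv_0,\qquad B=e^{-2K}\sum_j\pi_1^{-1/4}e_j\otimes\mathcal Tv_j .
\]
By induction, $\|A\|_4\le\|v_0\|_2$ and $\|B\|_4^2\le e^{-4K+K/2+2K}\sum_j\|v_j\|_2^2\le\frac14\sum_j\|v_j\|_2^2$. In the expansion of $\|A+B\|_4^4$ the terms linear in $B$ vanish, because $\tr\sqrt{\pi_1}e_j=0$. Applying H\"older's inequality to the other terms, we obtain
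\[
 \|A+B\|_4^4\le\|A\|_4^4+8\|A\|_4^2\|B\|_4^2+3\|B\|_4^4\le\big(\|A\|_4^2+4\|B\|_4^2\big)^2\le\|v\|_2^4 .
\]
The relative entropy is at most the sandwiched R\'enyi divergence of order $2$ \cite{ML}. For $v$ as in the statement this gives $D(vv^\dagger\|\pi)\le\log\|\pi^{-1/4}v\|_4^4\le\log\|e^{2KN}v\|_2^4\le8Kk$.
\end{proof}

Now fix $0<s\le1/4$, $\ell>0$, and a test $T$. Put
\[
 R=(1+e^\ell\Phi_sT)^{-1},\qquad a=\tr\pi T,\qquad b=\tr\pi R,\qquad v=R\xi .
\]
We may assume that $a>0$. Note that
\begin{equation}\label{eq:v}
 \|v\|_2\le1,\qquad\langle\xi,v\rangle=b,\qquad\langle v,(\Phi_sT)v\rangle\le e^{-\ell}.
\end{equation}
We prove four bounds on $ab$ and then deduce the proposition.

\medskip\noindent\emph{1. The classical bound.}
Suppose that $\pi$ and $T$ are diagonal. Reverse hypercontractivity \cite{MOS} states that $\|\Phi_sf\|_{L^{p'}(\pi)}\ge\|f\|_{L^p(\pi)}$ for $f\ge0$, $p'<p<1$, and $s\ge\log\frac{1-p'}{1-p}$. Take $p=-p'=\tanh(s/2)\ge s/3$. Since $R\le(e^\ell\Phi_sT)^{-p}$ and $T\le T^p$, we obtain
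\begin{equation}\label{eq:A1}
 ab\le e^{-p\ell}\,\tr\pi T^p\cdot\tr\pi(\Phi_sT)^{-p}\le e^{-s\ell/3}.
\end{equation}

\medskip\noindent\emph{2. The bound from the variance.}
Define the \emph{odds} of a test $S$ as $\tr\pi S/(1-\tr\pi S)$. We claim that for every test $S$ and every $\theta\ge2$ there is a test $S'\le e^\theta\Phi_{K/\theta}S$ whose odds are at least $3/2$ times those of $S$. Consider the tests
\[
 Y_t=\frac1\theta\log\big(1+(e^\theta-1)\Phi_tS\big),\qquad y=y(t)=\tr\pi Y_t .
\]
We have $Y_0\ge S$ and $Y_t\le2Y_t-Y_t^2\le e^\theta\Phi_tS$. By \eqref{eq:var}, $y'\ge\frac\theta K\Var_\pi(Y_t)$.

If $\Var_\pi(Y_t)\ge y(1-y)/2$ for all $t\le K/\theta$, then the odds of $Y_t$ grow by a factor of at least $e^{1/2}>3/2$ over this interval. Otherwise, for some $t\le K/\theta$,
\[
 \tr\pi(2Y_t-Y_t^2)=2y-y^2-\Var_\pi(Y_t)\ge y+y(1-y)/2 .
\]
Then the odds of $2Y_t-Y_t^2$ exceed those of $Y_t$ by a factor of at least $\frac{3-y}{2-y}\ge\frac32$. In either case $S'=\Phi_{K/\theta-t}(2Y_t-Y_t^2)$, for a suitable $t$, proves the claim.

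Let $j=\lfloor\sqrt{s\ell/2K}\rfloor$. If $j\ge1$, apply the claim $j$ times, starting from $T$, with $\theta=Kj/s$. Since $j\theta\le\ell/2$, we obtain a test $S\le e^{\ell/2}\Phi_sT$ with $a(1-\tr\pi S)\le(2/3)^j$. Then $R\le(1+e^{\ell/2}S)^{-1}\le1-S+e^{-\ell/2}$. As $\ell/2\ge j$, this yields
\begin{equation}\label{eq:A2}
 ab\le2(2/3)^j\le3\exp\big(-\tfrac14\sqrt{s\ell/K}\big).
\end{equation}
For $j=0$ the bound is trivial.

\medskip\noindent\emph{3. The bound from the entropy.}
Let $t=s/3$, $w_1=e^{-tN}T\xi=(\Phi_tT)\xi$, and $w_2=e^{-tN}v$. Taking inner products with $\xi$ shows that $\|w_1\|_2\ge a$ and $\|w_2\|_2\ge b$. Let $\hat w_1,\hat w_2$ be the normalized vectors, and let $\Pi$ be the spectral projector of $\Phi_tT$ for the interval $[a/8,1]$. Then $\|(1-\Pi)w_1\|_2\le a/8$ and $\Pi\le\frac8a\Phi_tT$. By \eqref{eq:gns} and \eqref{eq:v},
\begin{equation}\label{eq:w}
 \langle\hat w_1,\Pi\hat w_1\rangle\ge\frac{63}{64},\qquad
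 \langle\hat w_2,(\Phi_t\Pi)\hat w_2\rangle\le\frac{8e^{-\ell}}{ab^2}.
\end{equation}

Put $k=\frac1t\log\frac8{ab}$. The component of $w_i$ in $\{N>k\}$ has norm at most $e^{-tk}\le\|w_i\|_2/8$. Let $v_i$ be the normalized projection of $w_i$ onto $\{N\le k\}$, and let $\omega_i=v_iv_i^\dagger$. The expectations of any test in $v_i$ and in $\hat w_i$ differ by at most $1/8$, so $\tr\omega_1\Pi\ge3/4$. By Lemma~\ref{lem:bonami}, $D(\omega_i\|\pi)\le8Kk$.

Let $\theta=512Kk/t$ and $X=e^{\theta\Pi}=1+(e^\theta-1)\Pi$. The test $Y=\frac1\theta\log\Phi_tX$ satisfies $Y\le e^\theta\Phi_t\Pi$. By \eqref{eq:rhc}, $\tr\omega_2Y\ge\frac34-\frac14$. Hence $\langle\hat w_2,Y\hat w_2\rangle\ge3/8$, and \eqref{eq:w} gives $3/8\le8e^{\theta-\ell}/(ab^2)$. It follows that
\[
 \ell\le\theta+2\log\frac8{ab}\le\frac{5000K}{s^2}\log\frac8{ab},
\]
that is,
\begin{equation}\label{eq:A3}
 ab\le8\exp\Big(-\frac{s^2\ell}{5000K}\Big).
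\end{equation}

\medskip\noindent\emph{4. The bound from analyticity.}
We extrapolate in the noise parameter, as Moitra and Saks \cite{MS} did for population recovery. The polynomial $f(z)=\langle T\xi,z^Nv\rangle$ satisfies $f(0)=ab$ and $|f|\le1$ on the unit disk. Let $r=e^{-s}$. By \eqref{eq:gns},
\[
 |\langle T\xi,P_Iv\rangle|^2\le\langle P_Iv,TP_Iv\rangle\le\langle v,(\cE_IT)v\rangle .
\]
Apply the Cauchy--Schwarz inequality to \eqref{eq:zN} with the weights $r^{n-|I|}(1-r)^{|I|}$, and use \eqref{eq:v}:
\[
 |f(z)|^2\le\Big(\frac{|z|^2}r+\frac{|1-z|^2}{1-r}\Big)^n\langle v,(\Phi_sT)v\rangle
 \le\exp\Big(\frac{n|z-r|^2}{r(1-r)}-\ell\Big).
\]
Substitute $z=\frac{r+\zeta}{1+r\zeta}$, which maps the unit disk onto itself. For $|\zeta|\le1/2$ we have $\frac{|z-r|^2}{r(1-r)}\le32s|\zeta|^2$. So $|f|\le e^{-\ell/4}$ on the circle $|\zeta|=(64+64ns/\ell)^{-1/2}$. The point $z=0$ corresponds to $\zeta=-r$, and Hadamard's three-circles theorem gives
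\begin{equation}\label{eq:A4}
 ab\le\exp\Big(-\frac{s\ell}{2\log(64+64ns/\ell)}\Big).
\end{equation}

\medskip\noindent\emph{5. Completion of the proof.}
In the setting of the proposition, take $\pi_i=\rho_{x_i,h}$ and $s=h/2q$. Since $\pi_i\le q\tau$ and $q(1-e^{-s})\le h/2\le1-e^{-h}$, the map
\[
 \Gamma_i(\omega)=e^s\big(\Lambda_h(\omega)-(1-e^{-s})\tr(\omega)\pi_i\big)
\]
is completely positive and trace preserving. It sends $\rho_{x_i}$ to $\pi_i$. For $\Gamma=\bigotimes_i\Gamma_i$ we have $\Lambda_h^*=\Gamma^*\Phi_s$. Choi's inequality $(\Gamma^*A)^{-1}\le\Gamma^*(A^{-1})$, valid for $A>0$, now gives
\[
 \tr\rho_x(1+e^\ell\Lambda_h^*T)^{-1}\le\tr\rho_x\Gamma^*R=b .
\]
Thus the left-hand side of \eqref{eq:main} is at most $ab$. Finally,
\[
 s\ell=\frac{h^2\lambda}2,\qquad s^2\ell=\frac{h^3\lambda}{4q},\qquad\frac{ns}\ell=\frac n{2q^2\lambda}.
\]
So \eqref{eq:A1} gives the classical exponent in \eqref{eq:Psi}, and \eqref{eq:A2}, \eqref{eq:A3}, \eqref{eq:A4} give the three quantum exponents.\qed

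\begin{remark}\label{rem:false}
In the quantum case, no bound on $ab$ that tends to $0$ as $\ell\to\infty$ can be independent of both $K$ and $n$. Take $\pi=|0\rangle\langle0|^{\otimes n}$. Let $T$ be the projector onto $(|0^n\rangle+n^{-1/2}\sum_i|e_i\rangle)/\sqrt2$, where the $e_i$ are the words of weight one. Let $\phi$ be the unit vector proportional to $(|0\rangle-e^sn^{-1/2}|1\rangle)^{\otimes n}$. If $\boldsymbol B$ is binomial with parameters $n$ and $e^{-s}$, then
\[
 \langle\phi|\Phi_sT|\phi\rangle\le\tfrac12\ee(1-e^s\boldsymbol B/n)^2=O(1/n).
\]
On the other hand, $\exp(-e^{2s})\le|\langle0^n|\phi\rangle|^2\le b\,\langle\phi|R^{-1}|\phi\rangle$. So $a=1/2$, and $b$ stays bounded away from $0$ when $\ell=\log n$. By continuity, the same is true for invertible states $\pi_i$ sufficiently close to $|0\rangle\langle0|$.
\end{remark}

\end{document}
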